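# Random Reshuffling is Better at Step Sizes That Do Not Shrink with the Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent can draw its $n$ examples with replacement, or it can reshuffle them in each epoch. The Recht–Ré inequality says that, on quadratic problems, reshuffling contracts the expected error at least as fast. The inequality is false in general. De Sa proved it for sufficiently small step sizes, and the largest step size known to suffice has order $n^{-1/2}$. We show that the step size need not depend on $n$. If the update matrices span a space of dimension $r$, which is at most $d(d+1)/2$ for $d$ parameters, then the inequality holds for every $n$ at step sizes up to order $r^{-5/3}/\log(2r)$. We construct counterexamples showing that the exponent $5/3$ is optimal.

## 1 Introduction

Consider a finite sum of quadratic losses with a common minimizer. A step of stochastic gradient descent (SGD) multiplies the error by one of the symmetric matrices $A_j=I-\alpha H_j$, where $H_j$ is a Hessian and $\alpha$ is the step size. Over one epoch, random reshuffling multiplies the expected error by $\mathsf{rr}(A)$, while with-replacement sampling multiplies it by $\bar A^n$, where

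$$\mathsf{rr}(A)=\frac1{n!}\sum_{\sigma}A_{\sigma(1)}\cdots A_{\sigma(n)},\qquad \bar A=\frac1n\sum_{j=1}^nA_j .$$

Recht and Ré [12] conjectured that all positive semidefinite ensembles satisfy

$$\|\mathsf{rr}(A)\|\le\|\bar A\|^n. \tag{1}$$

De Sa [2] gave explicit counterexamples. He also proved that every non-trivial ensemble satisfies (1), with a gap of order $\alpha^2$, once $\alpha$ is below an unspecified threshold depending on the ensemble.

How small must the step be? Call an ensemble *$\eta$-conditioned* if $(1-\eta)I\preceq A_j\preceq I$ for all $j$. For SGD with $0\preceq H_j\preceq LI$ we can take $\eta=\alpha L$. Xingtu Liu [8] proved (1) for $\eta\le1/(16\sqrt n+1)$, and showed with $n\times n$ matrices that the order $n^{-1/2}$ cannot be improved in general. This guarantee vanishes when we fix the model and collect more data.

We show that a different quantity then takes over. The *span dimension* of an ensemble of $d\times d$ matrices is

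$$r=\dim\operatorname{span}\{I,A_1,\dots,A_n\}.$$

It is at most $d(d+1)/2$, and at most one more than the number of distinct matrices. Let $\eta_*(r)$ be the supremum of the $\eta\le1$ for which (1) holds for all $\eta$-conditioned ensembles of span dimension at most $r$, whatever $n$ and $d$ are. We prove that

$$\frac{c}{r^{5/3}\log(2r)}\le\eta_*(r)\le\frac{C}{r^{5/3}}. \tag{2}$$

The paper proceeds as follows.

- In Section 2, we construct two counterexamples. One has $\eta=O(1/d)$ in dimension $d$. The other gives the upper bound in (2).
- In Section 3, we prove the lower bound in (2). We also improve on the order $n^{-1/2}$ whenever $n/r^2\to\infty$, which by our first counterexample is the only range where this is possible.
- In Section 4, we deduce that the expected iterate of reshuffled SGD converges exponentially faster than that of with-replacement SGD, at a constant step size depending only on $d$ and $L$.

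### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathrm i$ for the imaginary unit. The superscript $T$ is the transpose without conjugation. The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide such constants.

For a function of a matrix $Z$, let $\partial_B$ be its derivative in direction $B$. We will often use Dyson's formula,

$$\partial_{B_1}\cdots\partial_{B_m}e^Z=\sum_{\sigma}\int_{1>t_1>\dots>t_m>0}e^{(1-t_1)Z}B_{\sigma(1)}e^{(t_1-t_2)Z}\cdots B_{\sigma(m)}e^{t_mZ}\,dt. \tag{3}$$

If $Z+Z^*\preceq0$, its norm is at most $\prod_j\|B_j\|$. At $Z=0$ it is the average product of the $B_j$ over all orders. Expanding over subsets therefore gives

$$\mathsf{rr}(I+B_1,\dots,I+B_n)=\prod_{j=1}^n(1+\partial_{B_j})\,e^Z\Big|_{Z=0}. \tag{4}$$

### 1.2 Related Work

Inequality (1) holds for $n=2$ [12] and $n=3$ [15]. It was disproved by Lai and Lim [7] and by De Sa [2]. Yun, Sra and Jadbabaie [14] asked whether it survives for well-conditioned matrices. Peng [11] proved it for $\eta\le1/(4n^2+1)$, and Xingtu Liu [8] obtained the order $n^{-1/2}$. Zehua Liu [9] studies the variant with the norm inside the average. Zijian Liu [10] compares convergence bounds for general smooth convex losses.

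The closest work is [8], from which we take two ideas: approximating $\mathsf{rr}(A)$ by a Gaussian average of contractive matrix exponentials, and comparing the error with the contraction one direction at a time. The estimates there need $n\eta^2$ to be small, whereas ours allow it to be arbitrarily large.

## 2 Constructing Well-Conditioned Counterexamples

Both examples have the form $I+B_j$ with $\sum_jB_j=0$. It then suffices to find a unit vector on which the quadratic form of (4) exceeds $1$. If all $\|B_j\|\le\delta$, dividing by $1+\delta$ makes the ensemble $2\delta$-conditioned.

We assemble the $B_j$ from three kinds of blocks. A *pair* $B,-B$ contributes the factor $1-\partial_B^2$ to (4). A *triple* $2B,-B,-B$ contributes $p(\partial_B)$, where

$$p(t)=1-3t^2+2t^3.$$

A *noise block* on symmetric matrices $C_1,\dots,C_q$ consists of $N$ copies of each pair $\pm C_a/\sqrt{2N}$. Suppose that $F$ is entire and that its derivatives of order $k$ along the $C_a$ at $0$ are at most $Mb^k$ in modulus. For a standard Gaussian $\gamma\in\mathbb R^q$, comparing Taylor coefficients gives

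$$\Big|\prod_a\Big(1-\frac{\partial_{C_a}^2}{2N}\Big)^{N}F(0)-\mathbf E F\Big(\mathrm i\sum_a\gamma_aC_a\Big)\Big|\le M\Big(e^{qb^2/2}-\Big(1+\frac{b^2}{2N}\Big)^{qN}\Big). \tag{5}$$

The plan is to use a noise block to make a second-order term nearly cancel, so that the cubic term of $p$ decides the sign.

### 2.1 A Counterexample in Low Dimension

**Statement 1.** *For all large $q$, inequality (1) fails for an $O(1/q)$-conditioned ensemble with $n=2q^2+3$, $d=q+2$ and $r\le q+2$.*

*Proof.* Take an orthonormal basis $u,v,e_1,\dots,e_q$. Use a noise block with $N=q$ on $C_a=2\pi q^{-1/2}(ve_a^T+e_av^T)$, which are rank-two matrices of the kind used in [2]. Add one triple on

$$X=\varepsilon\big(uv^T+vu^T-(I-uu^T)\big),\qquad \varepsilon=20/q.$$

All these perturbations have norm $O(1/q)$. For $Z$ in the complex span of the $C_a$, formula (3) gives

$$p(\partial_X)\,u^Te^Zu=1-6\varepsilon^2\int_0^1(1-\tau)(1+2\varepsilon\tau)\,v^Te^{\tau Z}v\,d\tau.$$

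By (5), the noise block replaces $v^Te^{\tau Z}v$ with $\mathbf E\cos(2\pi\rho\tau)+O(q^{-2})$, where $\rho=\|\gamma\|/\sqrt q$. Since $\mathbf E\rho^{-1}\ge1$ and $\mathbf E\rho^{-2}=q/(q-2)$,

$$\mathbf E\int_0^1(1-\tau)\cos(2\pi\rho\tau)\,d\tau=\mathbf E\frac{1-\cos2\pi\rho}{(2\pi\rho)^2}\le\frac12\mathbf E(1-\rho^{-1})^2\le\frac1{q-2}.$$

Also $\mathbf E\int_0^1\tau(1-\tau)\cos(2\pi\rho\tau)\,d\tau\to-1/(2\pi^2)$. So the integral becomes at most $(1-20/\pi^2+o(1))/q$, which is negative. $\square$

Adding copies of the mean preserves the violation. Hence (1) can fail at $\eta=O(n^{-1/2})$ with both $d$ and $r$ at most $\sqrt n$.

### 2.2 A Counterexample with the Optimal Exponent

In the last example the cubic term had relative size $\varepsilon$. By making $q$ separate copies of $\mathbb R^2$ contribute together, we can raise this to $\varepsilon q^{2/3}$, while the term it must overcome remains $O(1/q)$.

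**Statement 2.** *For all large $q$, inequality (1) fails for an $O(q^{-5/3})$-conditioned ensemble with $r\le2q+2$.*

This gives the upper bound in (2). The derivation is in Appendix A.

## 3 A Step Size That Works for Every Dataset Size

Up to a logarithm, no counterexample is better conditioned than that of Statement 2.

**Theorem 1** (Matrix AMGM Inequality, Step Size Independent of $n$)**.** *There is an absolute constant $c_0>0$ such that the following holds. Let $A_1,\dots,A_n$ be real symmetric and $\eta$-conditioned, with span dimension at most $r$. Suppose that either*

$$\text{(a)}\quad\eta\le\frac{c_0}{r^{5/3}\log(2r)}\qquad\text{or}\qquad\text{(b)}\quad\eta\le c_0\min\Big\{\frac1r,\frac1{(nr)^{1/3}}\Big\}.$$

*Then $\|\mathsf{rr}(A)\|\le\|\bar A\|^n$. Equality holds if and only if some $u\ne0$ satisfies $A_ju=\|\bar A\|u$ for all $j$.*

For $d\times d$ matrices, (a) holds whenever $\eta\le c\,d^{-10/3}/\log(2d)$. For $n\ge r^2$, the bound in (b) exceeds $n^{-1/2}$ by a factor of order $(n/r^2)^{1/6}$.

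The proof expands $\mathsf{rr}(A)$ around a Gaussian average. As in [8, 11], put

$$B_j=A_j/\|\bar A\|-I,\qquad K=-\sum_jB_j\succeq0.$$

Then $\|B_j\|\le\varepsilon:=2\eta$, and we may assume $\varepsilon\le1/8$. Both hypotheses weaken when $n$ or $r$ decreases. We may therefore delete every $B_j$ that is zero and take $r=\dim\operatorname{span}\{B_j\}$. The case $r=0$ is trivial.

Choose an $r\times n$ matrix whose rows are an orthonormal basis of the orthogonal complement of $\{t:\sum_jt_jB_j=0\}$. Its columns $v_j\in\mathbb R^r$ satisfy $\sum_jv_jv_j^T=I$. The linear map $Y(x)=\sum_j(v_j^Tx)B_j$ is injective, and $Y(v_j)=B_j$. The *leverage scores* $\ell_j=\|v_j\|^2$ are positive and sum to $r$.

Fix a real unit vector $u$, and let $g\in\mathbb R^r$ be a standard Gaussian. Define

$$Z(x)=-K+\mathrm iY(x),\qquad f(x)=u^Te^{Z(x)}u,$$
$$w(x)=1-\operatorname{Re}u^T(I-Z(x))^{-1}u,\qquad W=\mathbf E\,w(g).$$

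Let $\partial_j$ be the derivative along $v_j$, and put $D_j=-\mathrm i\partial_j$. By (3), $|D^af|\le\varepsilon^{|a|}$ on $\mathbb R^r$ for each multi-index $a$, so the series below converge absolutely.

Formula (4) and Taylor's theorem give $u^T\mathsf{rr}(I+B)u=\prod_j(1+D_j)e^{-D_j}f(0)$. Averaging over $g$ amounts to applying $\prod_je^{-D_j^2/2}$ at $0$. Write

$$(1+z)e^{-z+z^2/2}=\sum_k\kappa_kz^k=1+z^3/3+\cdots,$$

where $|\kappa_k|\le9$ by Cauchy's estimate. With $\kappa_a=\prod_j\kappa_{a_j}$, we obtain

$$u^T\mathsf{rr}(I+B)u=\mathbf Ef(g)+\frac13\sum_j\mathbf ED_j^3f(g)+\mathcal R(f),\qquad\mathcal R(F):=\sum_{|a|\ge4}\kappa_a\,\mathbf ED^aF(g). \tag{6}$$

Theorem 1 follows from three lemmas, one for each term. All three measure their term against the same quantity $W$. This matters because the contraction along $u$ can be arbitrarily weak.

**Lemma 1** (The Gaussian Term Contracts)**.** $\;|\mathbf Ef(g)|\le1-cW/r$.

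**Lemma 2** (The Cubic Term)**.** $\;\big|\sum_j\mathbf E\,\partial_j^3f(g)\big|\lesssim\varepsilon\min\{r^{2/3}\log(2r),\,1+n\varepsilon^2\}\,W$.

**Lemma 3** (The Remainder)**.** *If $\varepsilon\le c/r$, then $|\mathcal R(f)|\lesssim\varepsilon^2r^2W$. If $n\varepsilon^3\le1$, then $|\mathcal R(f)|\lesssim\varepsilon^2(1+n\varepsilon^2)^2W$.*

Appendix B proves the lemmas and then the theorem.

## 4 What This Means for SGD

Take $n$ quadratic losses with a common minimizer $\theta^*$ and Hessians $0\preceq H_j\preceq LI$. Following [2], call the problem *non-trivial* if no eigenvalue–eigenvector pair is shared by all the $H_j$. Let $r$ be their span dimension, and put

$$\alpha_{\max}=\frac{c_0}{Lr^{5/3}\log(2r)}\ \ge\ \frac{c}{Ld^{10/3}\log(2d)}.$$

**Corollary 1.** *For each non-trivial problem there is a $C_H>0$ such that, for all $0<\alpha\le\alpha_{\max}$,*

$$\|\mathsf{rr}(I-\alpha H_1,\dots,I-\alpha H_n)\|\le(1-C_H\alpha^2)\,\|I-\alpha\bar H\|^n.$$

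*If epoch $k$ uses step size $\alpha_k\in(0,\alpha_{\max}]$, then for almost every starting point,*

$$\frac{\|\mathbf E[\theta_{k,\text{without-replacement}}]-\theta^*\|}{\|\mathbf E[\theta_{k,\text{with-replacement}}]-\theta^*\|}=O\Big(\exp\Big(-C_H\sum_{l\le k}\alpha_l^2\Big)\Big).$$

The corresponding corollary of [2] requires $\alpha_k\to0$. Here the step can be a constant, chosen from $d$ and $L$ before seeing the data. The proof is in Appendix C.

## 5 Conclusion

The step size at which the Recht–Ré inequality can fail has order $n^{-1/2}$ only while $n\lesssim r^2$. As $n$ grows it levels off at $r^{-5/3}$, up to one logarithm. Our results concern expected iterates over full epochs, and we have not treated the partial epochs that Theorem 1 of [2] also covers. We do not know whether condition (b) is sharp. In terms of $d$ alone, the threshold lies between $c\,d^{-10/3}/\log(2d)$ and $C/d$, and its exponent remains open.

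## A Derivation for Section 2.2

We borrow two devices. Nested group commutators cancel low-order terms, as in the Solovay–Kitaev algorithm [1]. A clock variable turns an ordered product into a single exponential, as in Feynman [3] and Howland [4].

**A word with no quadratic term.** Let $P=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $Q=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, and put

$$V(z)=e^{zP}e^{zQ}e^{-zP}e^{-zQ},\qquad U(z)=V(z)e^{zP}V(z)^{-1}e^{-zP}=e^{zT_{10}}\cdots e^{zT_1},$$

where each $T_k\in\{\pm P,\pm Q\}$. Then $U=I+z^3[[P,Q],P]+O(z^4)=I-4z^3Q+O(z^4)$.

Let $F(z)=e_1^TU(z)e_1$. Since $U(z)^{-1}=U(-z)^T$ and $U+U^{-1}-2I=(U-I)^2U^{-1}$, we have $e_1^TU(z)^{-1}e_1=F(-z)$ and

$$F(z)=1-4z^3+O(z^4),\qquad F(z)+F(-z)=2+O(z^6),\qquad|F^{(k)}(0)|\le10^k. \tag{7}$$

**The clock.** Let $\mathcal H$ be the real Hilbert space of functions $\phi:\mathbb R\to(\mathbb R^2)^{\otimes q}$ with $\phi(x+1)=-\phi(x)$, under the norm of $L^2[0,1]$. The operator $S=-d/dx$ is skew-adjoint.

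Divide $[0,1)$ into 22 equal cells. Let $T(x)$ be the 1-periodic function whose successive values on them are

$$0,\ T_1,\dots,T_{10},\ 0,\ -T_{10},\dots,-T_1.$$

Let $X_a$ be multiplication by $T(x)$ in tensor factor $a$. Define the unit vector $v=v_0(x)e_1^{\otimes q}$, where $v_0$ is antiperiodic, equal to $\sqrt{11}$ on cells 1 and 12, and zero on the other cells.

For a large constant $\kappa$ and much larger $q$, set $\varepsilon=\kappa q^{-5/3}$ and $m=\lceil q^3/\kappa^2\rceil$. For $\lambda>0$ define

$$h_\lambda(s)=\prod_{a=1}^qp(\varepsilon\partial_{z_a})^m\Big\langle v,\exp\Big(sS+\frac s\lambda\sum_az_aX_a\Big)v\Big\rangle\Big|_{z=0},\qquad\mathcal I(\lambda)=\int_0^1(1-\tau)h_\lambda(\lambda\tau)\,d\tau.$$

We claim that $\mathbf E\,\mathcal I(\lambda)<0$ for $\lambda=2\|\gamma\|/\sqrt q$.

**Computing $h_\lambda$.** The exponential transports a function to the right by $s$. Travelling from cell 1 to cell 12 multiplies its value by $\bigotimes_aU(z_a/(22\lambda))$. Travelling on to the next copy of cell 1 multiplies it by the inverse. Put

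$$y=\frac{\varepsilon}{22\lambda},\qquad\varphi_\pm=p(y\partial_z)^mF(\pm z)\big|_{z=0}.$$

Then $h_\lambda(s)=\int_0^1v_0(x)v_0(x+s)\,\Pi(x,x+s)\,dx$. Modulo 1, the factor $\Pi$ equals $\varphi_+^q$ from cell 1 to cell 12, equals $\varphi_-^q$ from cell 12 to cell 1, and equals $1$ from a cell to itself. When we integrate over $s\in[0,1]$, the same-cell terms cancel by antiperiodicity. Hence

$$h_\lambda(s+1)=-h_\lambda(s),\qquad|h_\lambda|\le\max\{1,|\varphi_\pm|^q\},\qquad\int_0^1h_\lambda=\frac{\varphi_+^q-\varphi_-^q}{44}. \tag{8}$$

Write $p(t)^m=\sum_k\pi_kt^k$, so that $\pi_3=2m$. On the circle $|t|=m^{-1/2}$ we have $|p(t)^m|\lesssim1$ and $|p(t)^m-p(-t)^m|\lesssim m^{-1/2}$. So $|\pi_k|\lesssim m^{k/2}$ for all $k$, and $|\pi_k|\lesssim m^{(k-1)/2}$ for odd $k$.

For $\lambda\in[1,3]$ we have $my^2\asymp q^{-1/3}$ and $my^3\asymp\kappa q^{-2}$. By (7),

$$\frac{\varphi_++\varphi_-}2=1+O\big((my^2)^3\big)=1+O(1/q),\qquad\frac{\varphi_+-\varphi_-}2=-48my^3\big(1+O(my^2)\big).$$

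Thus $|h_\lambda|\le C$ and, by the mean value theorem, $\int_0^1h_\lambda\le-c\kappa/q$. These constants do not depend on $\kappa$.

**Averaging over $\lambda$.** For fixed $\lambda$, let $G(t)=\int_0^t(t-s)h_\lambda(s)\,ds$. By (8), $G(2)=\int_0^1h_\lambda$ and $G'(2)=0$. Also $G''=h_\lambda$. For $\lambda\in[1,3]$ it follows that

$$\lambda^2\mathcal I(\lambda)=G(\lambda)\le-c\kappa/q+C(\lambda-2)^2.$$

We have $\mathbf E(\lambda-2)^2\le4\mathbf E(\|\gamma\|^2/q-1)^2=8/q$. The event $\lambda\notin[1,3]$ has probability at most $2e^{-cq}$. For every $\lambda$, formula (3) gives

$$|\mathcal I(\lambda)|\le(1+3\varepsilon^2+2\varepsilon^3)^{mq}\le e^{Cq^{2/3}}. \tag{9}$$

Therefore $\mathbf E\,\mathcal I(\lambda)\le(C-c\kappa+o(1))/q$. Fixing $\kappa$ large proves the claim.

**Passing to finite matrices.** Compress $S$, $X_a$ and $v$ to the Fourier modes of frequency at most $\Omega$. The projections onto these modes commute with $S$ and tend strongly to $I$. By (3), $\mathcal I(\lambda)$ is a finite combination of integrals of products of the bounded operators $X_a$ and $e^{tS}$. So its compressed version converges to it, and still satisfies (9). By dominated convergence we can fix $\Omega$ so that the claim holds for the compression.

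Adjoin an orthogonal unit vector $u$, annihilated by $S$ and by every $X_a$. On a further tensor factor $\mathbb R^{2^q}$, take the Jordan–Wigner matrices $J_a=Q^{\otimes(a-1)}\otimes PQ\otimes I^{\otimes(q-a)}$. They are real, skew-symmetric and anticommuting, with $J_a^2=-I$. The ensemble consists of

- one pair on $I\otimes\varepsilon(uv^T+vu^T)$;
- $m$ triples on $I\otimes\varepsilon X_a$, for each $a$;
- a noise block on the symmetric matrices $C_a=2q^{-1/2}J_a\otimes S$.

Its span dimension is at most $2q+2$. For large $N$, all perturbations have norm at most $2\varepsilon$.

The Hermitian matrix $\mathrm i\sum_a\gamma_aJ_a$ has eigenvalues $\pm\|\gamma\|$. On its eigenspaces, $\mathrm i\sum_a\gamma_aC_a$ acts as $\pm\lambda S$. Replacing $S$ by $-S$ transposes the exponential defining $h_\lambda$, and so leaves $h_\lambda$ unchanged.

Let $u_0\in\mathbb R^{2^q}$ be any unit vector. By (3)–(5), the quadratic form of $\mathsf{rr}$ at $u_0\otimes u$ tends, as $N\to\infty$, to

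$$1-2\varepsilon^2\,\mathbf E\,\mathcal I(\lambda)>1.$$

A large finite $N$ proves Statement 2. $\square$

## B Proof of Theorem 1

### B.1 Resolvent Estimates

The matrix $Z=Z(x)$ satisfies $Z^T=Z$, $Z+Z^*\preceq0$ and $Z(-x)=\overline{Z(x)}$. For $s\ge1$ put

$$R_s=(sI-Z)^{-1},\qquad\psi_s=R_sZu=sR_su-u.$$

Every continuous contraction semigroup is a compression of a unitary group [13]. Hence there is a probability measure $\nu_x$ on $\mathbb R$ with $u^Te^{tZ}u=\int e^{\mathrm ity}d\nu_x(y)$ for $t\ge0$. It follows that

$$u^TR_su=\int\frac{d\nu_x(y)}{s-\mathrm iy},\qquad w(x)=\int\frac{y^2}{1+y^2}\,d\nu_x(y). \tag{10}$$

Taking the real part of $R_1$ gives $w=u^TM(I+M)^{-1}u$, where $M=K+Y(I+K)^{-1}Y$. Equivalently, $w=\min_b(\|u-b\|^2+b^TMb)$. So

$$\min(1,t^2)\,w(x)\le w(tx)\le\max(1,t^2)\,w(x). \tag{11}$$

Write $g=t\hat g$, where $\|\hat g\|=\sqrt r$ and $t=\|g\|/\sqrt r$ is independent of $\hat g$. Then (11) gives

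$$\mathbf E\,w(\hat g)\asymp W,\qquad\mathbf E\|g\|^2w(g)\lesssim rW. \tag{12}$$

Define a norm, independent of $x$, by $|z|_s^2=z^*(I+K/s)z$. Then $\operatorname{Re}z^*(sI-Z)z=s|z|_s^2$. Applying this to $z=R_sb$ gives the first statement below. Applying it to $z=R_s^2b$ gives $-\frac d{ds}\|R_sb\|^2=2s|R_s^2b|_s^2$, and hence the second:

$$\|sR_sb\|\le|sR_sb|_s\le\|b\|,\qquad\|R_{s_0}b\|^2=2\int_{s_0}^\infty|sR_s^2b|_s^2\,\frac{ds}s. \tag{13}$$

Together with $\operatorname{Re}u^TR_1u\ge\|R_1u\|^2$, this shows that

$$\|\psi_s\|^2\le\|\psi_1\|^2\le w. \tag{14}$$

Differentiation gives

$$\partial_j\psi_s=\mathrm iR_sB_j(u+\psi_s),\qquad\partial_j\partial_k\psi_s=\mathrm iR_s(B_j\partial_k\psi_s+B_k\partial_j\psi_s). \tag{15}$$

The same formulas hold along any direction $e$, with $Y(e)$ in place of $B_j$.

For $0\le t\le1$ we have $\|\int_0^te^{\tau Z}(I-Z)\,d\tau\|\le3$, so $\|(e^{tZ}-I)u\|\le3\|\psi_1\|$. By (3) and (15),

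$$\beta_j:=\sup_{0\le t\le1}\|\partial_je^{tZ}u\|\le3\|R_1B_ju\|+3\varepsilon\|\psi_1\|\le3\|\partial_j\psi_1\|+6\varepsilon\|\psi_1\|. \tag{16}$$

Finally, a Hilbert-space-valued function $F$ of independent standard Gaussians satisfies

$$\|\nabla F\|_{L^2}^2\le\|F\|_{L^2}^2+\|F\|_{L^2}\|\nabla^2F\|_{L^2}. \tag{17}$$

To see this, expand in Hermite polynomials and use $k\le1+\sqrt{k(k-1)}$ and Cauchy–Schwarz.

**Lemma 4.** *Let $1\le\tau\le2$.*

*(i) For a set $J$ of indices and $s\ge1$, put $\sigma=\varepsilon\sqrt{|J|}/s$. Then $\sum_{j\in J}\mathbf E\|(\partial_j\psi_s)(\tau g)\|^2\lesssim(1+\sigma^2)W$.*

*(ii) If $\ell_j\le\varepsilon^2$, then*

$$\mathbf E\big[(\ell_j+(v_j^Tg)^2)\|(\partial_j\psi_1)(\tau g)\|^2\big]\lesssim\varepsilon^2\,\mathbf E\big[(\ell_j+(v_j^Tg)^2)w(g)\big].$$

*Proof.* (i) Write $\tau g$ as $\sum_{j\in J}\gamma_jv_j$ plus an independent Gaussian, and differentiate in the standard Gaussians $\gamma_j$. By (15), $\|\nabla^2\psi_s\|\le2\sigma\|\nabla\psi_s\|$. Then (17) gives $\|\nabla\psi_s\|_{L^2}\le(1+2\sigma)\|\psi_s\|_{L^2}$. Now use (14) and (11).

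(ii) View $F=\psi_1(\tau g)$ as a function of $\gamma=v_j^Tg/\sqrt{\ell_j}$, and put $\omega=\varepsilon/\sqrt{\ell_j}\ge1$. Then $\|F''\|\le4\omega\|F'\|$. Let $a=\|\gamma F'\|_{L^2}$ and $b=\|\sqrt{1+\gamma^2}F\|_{L^2}$. As in (i), $\|F'\|_{L^2}\lesssim\omega b$. Applying (17) to $\gamma F$ gives $a^2\lesssim\omega b^2+\omega ab$, so $a\lesssim\omega b$. The claim follows from $\partial_j\psi_1=\sqrt{\ell_j}F'/\tau$, (14) and (11). $\square$

The next lemma lets each index have its own resolvent parameter, at no extra cost.

**Lemma 5.** *For any $s_1,\dots,s_n\ge1$,*

$$\sum_j\mathbf E\|\partial_j\psi_{s_j}(g)\|^2\lesssim\Big(1+\sum_j\frac{\varepsilon^2}{s_j^2}\Big)W.$$

*Proof.* Fix $s\ge1$. Let $J=\{j:s_j\le s\}$ and $\sigma=\varepsilon\sqrt{|J|}/s$, and take gradients over $J$. Put $\xi=sR_s\psi_s=sR_s^2Zu$, so that $|\xi|_s\le\|\psi_s\|$. Differentiating $(sI-Z)\xi=s\psi_s$ gives

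$$\partial_j\xi=sR_s\partial_j\psi_s+\mathrm iR_sB_j\xi,\qquad\partial_j\partial_k\xi=sR_s\partial_j\partial_k\psi_s+\mathrm iR_s(B_j\partial_k\xi+B_k\partial_j\xi).$$

By (13) and (15), $|\nabla^2\xi|_s\le4\sigma\|\nabla\psi_s\|+2\sigma^2\|\psi_s\|$. By Lemma 4(i), this has $L^2$ norm $\lesssim\sigma(1+\sigma)\sqrt W$. Since $\mathbf E|\xi|_s^2\le W$, inequality (17) yields

$$\mathbf E|\nabla\xi|_s^2\lesssim\mathbf E|\xi|_s^2+\sigma^2W.$$

Moreover, $|\partial_j\xi-\mathrm isR_s^2B_ju|_s\le2(\varepsilon/s)\|\psi_s\|$. Therefore

$$\sum_{j:\,s_j\le s}\mathbf E|sR_s^2B_ju|_s^2\lesssim\mathbf E|sR_s^2Zu|_s^2+W\sum_{j:\,s_j\le s}\frac{\varepsilon^2}{s^2}.$$

Integrate against $2\,ds/s$ over $[1,\infty)$. By (13) and (14),

$$\sum_j\mathbf E\|R_{s_j}B_ju\|^2\lesssim W+W\sum_j\varepsilon^2/s_j^2.$$

To finish, use $\|\partial_j\psi_s\|\le\|R_sB_ju\|+(\varepsilon/s)\|\psi_s\|$. $\square$

From now on we take

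$$\Lambda=\frac{r^{1/6}}{\sqrt{\log(2r)}}\gtrsim1,\qquad s_j=\min\big\{s\in\{1,2,4,\dots\}:s\ge\Lambda\varepsilon/\sqrt{\ell_j}\big\}.$$

Then $\sum_j\varepsilon^2/s_j^2\le r/\Lambda^2$. For $k\ge1$, let $J_k=\{j:s_j=2^k\}$ and $r_k=\sum_{j\in J_k}\ell_j$, so that $\sum_kr_k\le r$. The next lemma captures the cancellation among the indices of one class.

**Lemma 6.** *Let $k\ge1$ and $1\le s\le2^k$. Let $\Theta$ be a smooth function with bounded derivatives and $|\Theta|\le3\|\psi_s\|^2$. Then*

$$\Big|\sum_{j\in J_k}\mathbf E\,\partial_j^3\Theta(g)\Big|\lesssim\frac{\Lambda\varepsilon\sqrt{r_k}}{2^k}\,\log^{3/2}\Big(\frac{2r\,2^k}s\Big)\sqrt{W\,\mathbf E|\Theta(g)|}.$$

*Proof.* Put $\ell=\Lambda^2\varepsilon^24^{-k}$. On $J_k$ we have $\ell\le\ell_j<4\ell$, so $|J_k|\le r_k/\ell$.

John's theorem [6], applied to the norm $\|Y(x)\|$, provides $\Gamma\succ0$ with $x^T\Gamma x\le\|Y(x)\|^2\le r\,x^T\Gamma x$. Let

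$$\Sigma=\Big(I+\frac{\ell}{r\varepsilon^2}\Gamma\Big)^{-1}\preceq I.$$

Write $g=\Sigma^{1/2}\gamma+g''$, where $\gamma$ is standard and $g''$ is an independent Gaussian.

Integration by parts in $\gamma$ turns the sum in the lemma into $\mathbf E[H(\gamma)\Theta(g)]$. Here $H$ is the Hermite cubic associated with the tensor $\sum_{j\in J_k}(\Sigma^{-1/2}v_j)^{\otimes3}$. Since $|v_j^T\Sigma^{-1}v_l-v_j^Tv_l|\le\ell/r$ and $\sum_lv_lv_l^T=I$,

$$\mathbf EH^2=6\sum_{j,l\in J_k}(v_j^T\Sigma^{-1}v_l)^3\lesssim\ell\sum_{j,l\in J_k}(v_j^Tv_l)^2+\frac{|J_k|^2\ell^3}{r^3}\lesssim\ell r_k. \tag{18}$$

Now condition on $g''$ and take $L^p$ norms in $\gamma$. Let $M=1+\|Y(\Sigma^{1/2}\gamma)\|/s$. The choice of $\Sigma$ gives $\|Y(\Sigma^{1/2}\gamma)\|\le r2^k\|\gamma\|/\Lambda$. So $\|M\|_{L^8}\lesssim\Xi^2$, where $\Xi=2r2^k/s$.

The vector $b=R_s(g'')Z(g)u$ is affine in $\gamma$. By the resolvent identity, $\|\psi_s(g)\|\le M\|b\|$ and $\|b\|\le M\|\psi_s(g)\|$. Gaussian vectors satisfy $\|b\|_{L^8}\lesssim\|b\|_{L^1}$, so Hölder's inequality gives

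$$\|\psi_s\|_{L^4}\le\|M\|_{L^8}\|b\|_{L^8}\lesssim\|M\|_{L^8}^2\|\psi_s\|_{L^2}\lesssim\Xi^4\|\psi_s\|_{L^2}.$$

For a cubic, Gaussian hypercontractivity [5] states that $\|H\|_{L^{2m}}\le(2m-1)^{3/2}\|H\|_{L^2}$. For $m\ge2$, Hölder's inequality and interpolation of $\|\psi_s\|^2$ between $L^1$ and $L^2$ give

$$\mathbf E_\gamma\big[H^2\|\psi_s\|^2\big]\le(2m)^3\,(\mathbf EH^2)\,(C\Xi^8)^{2/m}\,\mathbf E_\gamma\|\psi_s\|^2.$$

Take $m=2+\log\Xi$ and average over $g''$. By (14) and (18), $\mathbf E[H^2|\Theta|]\lesssim\ell r_kW\log^3\Xi$. Cauchy–Schwarz completes the proof. $\square$

### B.2 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Fix $x$, $t\in[1,2]$ and a sign $\varsigma$. We first show that scaling only $Y$ is comparable to scaling all of $Z$. Put

$$z(\tau)=e^{\tau Z(tx)}u,\qquad\tilde z(\tau)=e^{\tau tZ(x)}u,\qquad\Delta=\tilde z-z,$$

and write $\mathcal E(z)=\int_0^1z^*Kz\,d\tau$. We have $\Delta'=tZ(x)\Delta-(t-1)Kz$, so $(\|\Delta\|^2)'\le z^*Kz-\Delta^*K\Delta$. Hence $\|\Delta(1)\|^2+\mathcal E(\Delta)\le\mathcal E(z)$.

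The identities $1-\|z(1)\|^2=2\mathcal E(z)$ and $1-\|\tilde z(1)\|^2=2t\mathcal E(\tilde z)$ now give

$$\begin{aligned}\int(1-\varsigma\cos ty)\,d\nu_x(y)&=\tfrac12\|\tilde z(1)-\varsigma u\|^2+t\mathcal E(\tilde z)\\&\le\|z(1)-\varsigma u\|^2+8\mathcal E(z)\le8\big(1-\varsigma\operatorname{Re}f(tx)\big).\end{aligned}$$

Take $g=t\hat g$ as in (12), and let $\delta=r^{-1/2}$. By Stirling's formula, the density of $\|g\|$ is at least $c$ on $[\sqrt r,\sqrt r+1]$. So the density of $t$ is at least $c/\delta$ on $[1,1+\delta]$. The average of $1-\varsigma\cos ty$ over that interval is at least

$$1-\Big|\frac{\sin(\delta y/2)}{\delta y/2}\Big|\gtrsim\min(\delta^2y^2,1)\ge\frac1r\cdot\frac{y^2}{1+y^2}.$$

By (10) and (12), $1-\varsigma\operatorname{Re}\mathbf Ef(g)\gtrsim W/r$ for both signs. Finally, $\mathbf Ef(g)$ is real because $f(-x)=\overline{f(x)}$. $\square$

**Proof of Lemma 2.** Integrating out the first and last times in (3) gives

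$$\partial_j^3f=6\mathrm i\int_0^1(\partial_je^{(1-t)Z}u)^TB_j(\partial_je^{tZ}u)\,dt.$$

By (16),

$$|\partial_j^3f|\lesssim\varepsilon\|\partial_j\psi_1\|^2+\varepsilon^3w. \tag{19}$$

Summing and using Lemma 4(i) gives the bound $\varepsilon(1+n\varepsilon^2)W$.

For the other bound, we use (19) only when $s_j=1$. Put $m_s=s\,u^T\psi_s$. Direct differentiation gives

$$\frac{dm_s}{ds}=-\psi_s^T\psi_s,\qquad\partial_j^3m_s=6\mathrm i\,(\partial_j\psi_s)^TB_j(\partial_j\psi_s).$$

When $s_j>1$, we decompose

$$f=1+m_{s_j}+h+\int_1^{s_j}\psi_s^T\psi_s\,ds,$$

where

$$h=u^T(e^Z-R_1)u=\psi_1^T\Big(e^Z-\int_0^1(1+t)e^{tZ}dt\Big)\psi_1.$$

In particular, $|h|\le3\|\psi_1\|^2$.

By Lemma 5, the indices with $s_j=1$ and the terms $m_{s_j}$ together contribute at most

$$C\varepsilon(1+r/\Lambda^2)W. \tag{20}$$

By Lemma 6 with $s=1$, summed over $k$, the terms $h$ contribute at most

$$C\varepsilon\Lambda\sqrt r\,\log^{3/2}(2r)\,W. \tag{21}$$

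It remains to treat the integrals. The real part of $\psi_s^T\psi_s$ is even in $x$, so its third derivatives have mean zero. By (10),

$$\operatorname{Im}\psi_s^T\psi_s=-\int\frac{2sy^3}{(s^2+y^2)^2}\,d\nu_x(y).$$

Since $\int_1^\infty|y|^3(s^2+y^2)^{-2}ds\lesssim\min(|y|^3,1)$, the function $a(s)=\mathbf E|\operatorname{Im}\psi_s^T\psi_s|$ satisfies $\int_1^\infty a(s)\,ds/s\lesssim W$. By Lemma 6, the integrals contribute at most

$$C\varepsilon\Lambda\log^{3/2}(2r)\sqrt W\sum_{k\ge1}\int_1^{2^k}\Big(\frac s{2^k}\Big)^{1/2}\sqrt{r_k\,a(s)}\,\frac{ds}s.$$

The kernel $(s/2^k)^{1/2}\mathbf 1_{s\le2^k}$ has bounded sum over $k$ and bounded integral against $ds/s$. By Cauchy–Schwarz, the sum is at most $C\sqrt{rW}$. So this contribution also satisfies (21).

With our choice of $\Lambda$, both (20) and (21) are $\lesssim\varepsilon r^{2/3}\log(2r)W$. $\square$

**Proof of Lemma 3.** Let $z_k=(e^{Z/2^k}-I)u$. Iterating $e^Z-I=(e^{Z/2}-I)^2+2(e^{Z/2}-I)$ gives

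$$f=1+\sum_{k=1}^N2^{k-1}z_k^Tz_k+2^Nu^Tz_N.$$

By (3), $\mathcal R(2^Nu^Tz_N)\to0$, because $\mathcal R$ involves only derivatives of order at least four.

Scaling every $B_j$ by $2^{-k}$ turns $z_0$ into $z_k$ and $\varepsilon$ into $2^{-k}\varepsilon$. It keeps the $v_j$ and, by (10), does not increase $W$. Both claimed bounds then shrink by at least $4^{-k}$, which is summable against $2^{k-1}$. It therefore suffices to prove them for $F=z_0^Tz_0$ in place of $f$.

Put $b_j=\|\psi_1\|+\|\partial_j\psi_1\|/\varepsilon$. For $a\ne0$, integrating out the last time in (3) and using (16) gives

$$\|D^az_0\|\le\varepsilon^{|a|-1}\sum_ja_j\beta_j\lesssim\varepsilon^{|a|}\sum_ja_jb_j.$$

Also $\|z_0\|\le3b_j$ for every $j$. By Leibniz's rule and $|a|^2\lesssim2^{|a|}$, whenever $a'\le a$ and $a\ne0$,

$$|D^{a'}F|\lesssim4^{|a|}\varepsilon^{|a'|}\sum_{j:\,a_j>0}b_j^2.$$

Let $\zeta=g+\mathrm ig'$, where $g'$ is an independent copy of $g$. Gaussian integration by parts reads

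$$\mathbf E\,\partial_{j_1}\cdots\partial_{j_m}G(g)=\mathbf E\Big[G(g)\prod_lv_{j_l}^T\zeta\Big].$$

Fix a set $\mathcal L$ of indices. Put $p_j=|v_j^T\zeta|^2$ for $j\in\mathcal L$ and $p_j=\varepsilon^2$ otherwise, and let $P=\sum_jp_j$. If $\kappa_a\ne0$, every nonzero $a_j$ is at least 3. Integrating by parts twice for each such $j\in\mathcal L$ gives

$$|\kappa_a\mathbf ED^aF|\lesssim\mathbf E\Big[\prod_{j:\,a_j>0}\big(9\cdot4^{a_j}\varepsilon^{a_j-2}p_j\big)\sum_{j:\,a_j>0}b_j^2\Big].$$

Sum over $a$, first fixing the index $j$ that carries $b_j^2$. The terms with $a_j\ge4$ have total weight at most $C\varepsilon^2p_je^{C\varepsilon P}$. The terms with $a_j=3$ must involve another index, so their total weight is at most $C\varepsilon p_j(e^{C\varepsilon P}-1)$. Hence

$$|\mathcal R(F)|\lesssim\varepsilon^2\,\mathbf E\Big[(1+P)e^{C\varepsilon P}\sum_jp_jb_j^2\Big]. \tag{22}$$

If $n\varepsilon^3\le1$, take $\mathcal L=\emptyset$. Then $P=n\varepsilon^2$, and Lemma 4(i) gives the second claim.

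If $\varepsilon\le c/r$, take $\mathcal L=\{j:\ell_j\le\varepsilon^2\}$. At most $r/\varepsilon^2$ indices lie outside $\mathcal L$, so $P\le r+\|\zeta\|^2$. For small $c$ this gives

$$(1+P)e^{C\varepsilon P}\lesssim r\,e^{\|\zeta\|^2/(4r)}.$$

Absorbing the exponential into the Gaussian density replaces $\zeta$ by $\tau\zeta$, where $\tau^2=(1-\frac1{2r})^{-1}\le2$. It costs a factor $\tau^{2r}\le2$.

After this change, the sum over $j\notin\mathcal L$ in (22) has mean $\lesssim rW$ by Lemma 4(i). By Lemma 4(ii) and (12), the sum over $j\in\mathcal L$ has mean at most

$$C\sum_j\mathbf E\big[(\ell_j+(v_j^Tg)^2)w(g)\big]=C\,\mathbf E\big[(r+\|g\|^2)w(g)\big]\lesssim rW.$$

Thus $|\mathcal R(F)|\lesssim\varepsilon^2r^2W$. $\square$

### B.3 Completing the Proof

Take $c_0$ small enough for Lemma 3 to apply. Under (a), both $\varepsilon r^{2/3}\log(2r)$ and $\varepsilon^2r^2$ are $\lesssim c_0/r$. Under (b), we have $n\varepsilon^3\le1$ and $\varepsilon(1+n\varepsilon^2)\lesssim c_0/r$. In either case, Lemmas 2 and 3 bound the last two terms of (6) by $Cc_0W/r$. For small $c_0$, Lemma 1 then gives

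$$|u^T\mathsf{rr}(A)u|\le\Big(1-\frac{cW(u)}r\Big)\|\bar A\|^n \tag{23}$$

for every real unit vector $u$. Reversing permutations shows that $\mathsf{rr}(A)$ is symmetric, so (1) follows.

If equality holds, then $W(u)=0$ for some unit $u$. By (14) and continuity, $Z(x)u=0$ for every $x$. Hence $B_ju=0$, that is, $A_ju=\|\bar A\|u$, for all $j$. Conversely, such a $u$ is an eigenvector of $\mathsf{rr}(A)$ with eigenvalue $\|\bar A\|^n$. $\square$

## C Proof of Corollary 1

Let $\mu$ be the smallest eigenvalue of $\bar H$. The normalized perturbations are

$$B_j(\alpha)=-\frac{\alpha}{1-\alpha\mu}(H_j-\mu I)=t\,B_j(\alpha_{\max}),\qquad\frac{\alpha}{2\alpha_{\max}}\le t\le1.$$

By (10), $W_\alpha(u)\ge t^2W_{\alpha_{\max}}(u)$. The function $W_{\alpha_{\max}}$ is continuous on the unit sphere, and it is positive there by non-triviality. So (23) gives the first claim.

Let $e$ be a unit eigenvector of $\bar H$ with eigenvalue $\mu$. After $k$ epochs with replacement, the expected error has norm at least

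$$|e^T(\theta_0-\theta^*)|\prod_{l\le k}(1-\alpha_l\mu)^n.$$

After $k$ epochs without replacement, it has norm at most

$$\|\theta_0-\theta^*\|\prod_{l\le k}(1-C_H\alpha_l^2)(1-\alpha_l\mu)^n.$$

Since $e^T(\theta_0-\theta^*)\ne0$ for almost every $\theta_0$, dividing gives the second claim. $\square$
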